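# Backlog versus Prediction Horizon in Model-Predictive Control of Discrete-Time Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schoeffauer and Wunder control a queueing network by minimizing the expected sum of squared queue lengths over a receding horizon $H$. They distinguish *true* prediction, which accounts for future feedback, from *relaxed* prediction, which does not. We ask how much backlog either kind removes as the horizon grows. Consider a tandem of $n$ queues with Bernoulli arrivals of rate $\lambda$ and non-interfering links that succeed independently with probability $p$. For fixed $(1-\sqrt{1-p})/2<\lambda<p<1$, we prove that true prediction has average backlog $\Theta(n+n^2/H)$, uniformly in $n$ and $H$. In contrast, at fixed loads close enough to capacity, relaxed prediction has backlog $\Theta(n^2)$ at every horizon. We also bound the backlog of true prediction in arbitrary conventional networks with Markov-modulated topology. For horizons up to the inverse of the per-queue capacity slack, the term of this bound that is due to the links decays like $\log^3(2H)/H$.

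**Index Terms:** Predictive Network Control, Model Predictive Control, Back-Pressure, Delay Scaling

## I. Introduction and related Research

Discrete-time queueing networks are commonly controlled by the back-pressure or max-weight policy (MW), which is throughput optimal [1]. A known weakness of MW is delay. Packets move only down a gradient of queue lengths, so a heavily loaded route of $n$ hops stores on the order of $n^2$ packets, although order $n$ is attainable. Bui, Srikant and Stolyar [2] described this effect and proved a quadratic upper bound. For a continuous-time tandem, Stolyar [3] showed that the queues stay stochastically bounded as $n\to\infty$ below load $1/4$ and diverge above it. The usual remedies change the queue architecture or discipline, e.g. through shadow queues [2] or last-in-first-out service [4].

Schoeffauer and Wunder [5], [6] keep the sum-of-squares objective behind MW and extend it over a horizon of $H$ slots, in the manner of model-predictive control (MPC). In [5] they describe both true and relaxed prediction, adopt the cheaper relaxed one, and prove throughput optimality. That property says nothing about what a longer or more precise prediction achieves. We therefore ask: **does prediction remove the quadratic backlog, and if so, at which horizon and with which kind of prediction?**

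We know of no earlier result on this question. MPC for queueing networks is studied numerically in [7]. Chen and Meyn [8] show that value iteration started from zero, which yields MPC without terminal cost, can perform poorly in such networks. General stability and performance estimates for MPC are given in [9], [10], but they do not determine the dependence on the network size. In smooth unconstrained systems, ignoring the noise in the prediction costs only a fourth-order term [11]. Predictive scheduling as in [12] reduces delay through advance knowledge of the actual arrivals, whereas our controllers know only their distribution.

Our **contribution** has three parts. i) For conventional networks with varying topology, we bound the backlog of true prediction by a term due to the arrivals and a term that decays almost like $1/H$, for horizons up to the inverse slack. ii) For the Bernoulli tandem above an explicit critical load, we find the exact order $n+n^2/H$ for all horizons. iii) For the same tandem near capacity, we show that relaxed prediction stays at order $n^2$ for all horizons.

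In [5], little gain from prediction is expected when the links behave like white noise. Our tandem is of this type. Near capacity, the expectation is thus correct in order of magnitude for relaxed prediction, while true prediction gains a factor of order $n$.

## II. System Model & Prerequisites

### A. System Model

We use the model of [5]. The queue vector $q_t\in\mathbb N^n$ evolves as

$$q_{t+1}=q_t+RM_tv_t+a_t,\qquad Cv_t\le c,\qquad -R^-v_t\le q_t. \tag{1}$$

The control $v_t$ is binary, $C$ and $c$ are nonnegative, and $R^-$ is $R$ with its positive entries set to zero. The two inequalities are the *constituency* and the *positiveness* constraint. The network is *conventional*: each column of $R$ has one entry $-1$, at most one entry $+1$, and zeros otherwise.

The topology follows a finite, irreducible, aperiodic Markov chain $(s_t)$ with transition matrix $P$ and stationary law $\pi$. The diagonal matrix $M_t$ has independent Bernoulli entries $m_t^j$ whose means depend on $s_t$. The arrivals $a_t$ are i.i.d., bounded and independent of the chain, with mean $\bar a$ and total variance $\sigma^2=\sum_i\operatorname{Var}(a_t^i)$. Given $s_t$ and the past, $M_t$, $a_t$ and $s_{t+1}$ are independent. The controller sees $(q_t,s_t)$ before choosing $v_t$.

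Write $|q|=\sum_iq^i$ and $\|q\|^2=q^\top q$. Starting from $q_0=0$ and $s_0\sim\pi$, the **backlog** of a policy is

$$Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|q_t|.$$

The **tandem** is the following special case. Link $i$ leads from queue $i$ to queue $i+1$, and link $n$ leaves the network. There is no constituency constraint and only one topology state. Every link succeeds with probability $p$. Packets arrive only at queue 1, as a Bernoulli process of rate $\lambda$, with $0<\lambda<p<1$. We define

$$\lambda_c=\tfrac12\big(1-\sqrt{1-p}\big).$$

### B. Two Known Results

**Burke's theorem in discrete time** [13]. Consider the queue $z_{t+1}=z_t-m_t\mathbb 1\{z_t>0\}+a_t$, driven by independent Bernoulli processes of rates $\lambda<p<1$. Its stationary law has a geometric tail, and its stationary departure process is Bernoulli of rate $\lambda$.

Hence a tandem that serves every nonempty queue has a stationary version in which each queue has Bernoulli input and a second moment depending only on $\lambda$ and $p$.

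**Corner growth** [14, Section 1 and Theorem 1.1]. Give the cells of $\{1,2,\dots\}^2$ independent geometric weights on $\{1,2,\dots\}$ with success probability $p$. Let $G(a,b)$ be the largest weight of an up/right path from $(1,1)$ to $(a,b)$. Equivalently, $G(a,b)$ is the time at which $(a,b)$ joins an initially empty diagram that, in every slot, adds each addable corner independently with probability $p$. For every $\eta>0$,

$$\mathbb P\big[\,|G(N,N)/N-1/\lambda_c|>\eta\,\big]\ \text{ decays at least exponentially in }N. \tag{2}$$

## III. True and Relaxed Prediction

Both controllers are based on the objective

$$J=\mathbb E\Big[\sum_{t=1}^H\|q_t\|^2\ \Big|\ q_0,s_0\Big],$$

where the current slot is labelled $0$. They apply the first control of a minimizer and optimize again in the next slot. Ties are resolved by an arbitrary fixed function of the state.

**True prediction** ($\mathsf{TP}_H$) minimizes $J$ over feedback controls. Put $V_0=0$ and

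$$V_k(q,s)=\min_v\ \mathbb E\big[\|q_1\|^2+V_{k-1}(q_1,s_1)\ \big|\ q_0=q,\ s_0=s,\ v_0=v\big], \tag{3}$$

where $v$ obeys the constraints in (1). Then $\mathsf{TP}_H$ applies a minimizer for $k=H$.

A *plan* is any non-anticipating control sequence that obeys both constraints. It may use private randomness and all past noise. By dynamic programming, $V_k$ is the least expected cost of a $k$-slot plan.

**Relaxed prediction** ($\mathsf{RP}_H$) minimizes over deterministic binary sequences $u_0,\dots,u_{H-1}$ with

$$Cu_t\le c,\qquad -R^-u_t\le q_0+R\sum_{r<t}u_r+t\bar a. \tag{4}$$

We allow two objectives. The first is $J$, evaluated by inserting $u$ into the linear recursion in (1). The second is the linear term

$$J_2=\sum_{t=1}^H2(q_0+t\bar a)^\top\sum_{r<t}R\,\mathbb E[M_r\mid s_0]\,u_r,$$

which gives the policy PNC of [5].

For the general result, we measure the distance from capacity as follows. Let $\tilde v_t$ be a control that obeys the constituency constraint and depends only on $s_t$ and fresh randomness. Let $\mu=\mathbb E[M_t\tilde v_t]$ be its vector of stationary link rates. We assume that

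$$\bar a+\delta\mathbf 1+(1-\varepsilon)R\mu\le0\qquad\text{for some }\varepsilon,\delta\in(0,1). \tag{5}$$

Such $\tilde v,\varepsilon,\delta$ exist for every arrival rate covered by the definition of throughput optimality in [5].

**Theorem 1.** *Assume (5), and let every queue be incident to at most $D$ links. Let $\tau\ge1$ be an integer with $P^\tau(s,s')\ge(1-\varepsilon/2)\pi(s')$ for all $s,s'$, and put $\kappa=D\tau/\varepsilon$. There is an absolute constant $K$ such that, for $1\le H\le1/\delta$, the backlog of $\mathsf{TP}_H$ satisfies*

$$Q\le\frac K\delta\Big(\sigma^2+\frac{n\kappa^2\log^3(2H)}{H}\Big).$$

For comparison, the usual drift bound for MW in a static network of bounded degree has order $(\sigma^2+n)/\delta$. In the tandem, $\delta$ can be taken of order $1/n$ with $\kappa$ and $\sigma$ bounded. The next theorem therefore shows that the power of $H$ in Theorem 1 cannot be improved.

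**Theorem 2.** *In the tandem there are constants $K,\nu>0$, depending only on $\lambda$ and $p$, such that the following holds for $\mathsf{TP}_H$ and all $n,H\ge1$.*

*(a) $\lambda n/p\le Q\le K(n+n^2/H)$.*

*(b) If $\lambda>\lambda_c$, then $Q\ge\nu(n+n^2/H)$.*

*(c) If $\lambda<\lambda_c$ and ties are resolved in favor of an inclusion-maximal set of links, then $Q\le Kn$.*

Part (c) adapts Stolyar's comparison with the exclusion process [3]. It shows that the threshold in (b) cannot be lowered.

**Theorem 3.** *In the tandem, suppose that $1-\lambda/p\le p(1-p)^2/3$. For either objective and all $n,H\ge1$, the backlog of $\mathsf{RP}_H$ satisfies*

$$\tfrac12(n-1)(n-2)\le Q\le Kn^2,$$

*where $K$ depends only on $\lambda$ and $p$.*

The intuition for Theorem 2 is the following. Unreliable transmissions roughen the queue profile, at a constant cost per transmission. True prediction anticipates that feedback will repair this roughness, while the gain from moving a packet downhill lasts for $H$ slots. An average gradient of $1/H$ per hop is then enough to sustain the flow.

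## IV. Proof of Theorem 1

### A. Preliminaries

The letters $K$ and $\nu$ denote positive constants that may change from line to line. They are absolute in this section and depend only on $\lambda,p$ in Sections V and VI. Define

$$\gamma_k=\frac{V_k}{k}-\|q\|^2,\qquad \Gamma_H=V_H-V_{H-1}-\|q\|^2,\qquad f=V_{H-1}+\|q\|^2.$$

By (3), $\Gamma_H$ is exactly the one-step drift of $f$ under $\mathsf{TP}_H$. Since $f\ge0$, summing over time shows, for $B>0$, that

$$\mathbb E\,\Gamma_H(q_t,s_t)\le A-B\,\mathbb E|q_t|\ \text{ for all }t\quad\Longrightarrow\quad Q\le A/B. \tag{6}$$

The first lemma reduces $\Gamma_H$ to the functions $\gamma_k$, which can be bounded by exhibiting plans. It uses the optimality of the tails of an optimal plan, a device known from MPC without terminal constraints [10].

**Lemma 4.** *We have $\Gamma_1=\gamma_1$. If $H=h+1\ge2$ and $(q_t^*)$ follows an optimal $h$-slot plan from $(q,s)$, then*

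$$\Gamma_H(q,s)\le\gamma_h(q,s)+\sum_{k=1}^{h-1}\frac{\mathbb E\,\gamma_k(q^*_{h-k},s_{h-k})}{k+1}+\mathbb E\,\gamma_1(q_h^*,s_h).$$

*Proof.* Let $\ell_t=\mathbb E\|q_t^*\|^2$, and let $\bar\ell_k$ be the average of $\ell_{h-k+1},\dots,\ell_h$. Tail optimality gives $\bar\ell_k=\ell_{h-k}+\mathbb E\gamma_k(q^*_{h-k},s_{h-k})$. Together with $(k+1)\bar\ell_{k+1}=k\bar\ell_k+\ell_{h-k}$, this yields

$$\bar\ell_k-\bar\ell_{k+1}=\frac{\mathbb E\,\gamma_k(q^*_{h-k},s_{h-k})}{k+1}.$$

Sum over $k<h$, using $\bar\ell_1=\ell_h$ and $\bar\ell_h=\|q\|^2+\gamma_h(q,s)$. Finally, appending one optimal step to the plan gives $V_H-V_h\le\ell_h+\mathbb E\gamma_1(q_h^*,s_h)$. ∎

A *schedule* is a non-anticipating control sequence that obeys the constituency constraint but may violate positiveness. For a schedule, put

$$\Delta_t=\sum_{u<t}(RM_uv_u+a_u),\qquad Z_t^i=\max_{0\le u\le t}(\Delta_t^i-\Delta_u^i).$$

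**Lemma 5.** *For every schedule there is a plan that activates only scheduled links and satisfies*

$$q_t^i\le\max\{q_0^i+\Delta_t^i,\ Z_t^i+2D\}.$$

*Proof.* Call a queue *short* if it holds fewer packets than it has scheduled outgoing links. Activate all scheduled links except those leaving short queues. In a slot in which queue $i$ is not short, its increment is at most that of $\Delta^i$. If it is short in slot $u$, then $q_u^i<D$, and so $q_{u+1}^i\le2D+\Delta_{u+1}^i-\Delta_u^i$. Apply this to the last such slot before $t$, if there is one. ∎

### B. Main Proof

*Step 1: a schedule with small fluctuations.* Extend $(s_t,\tilde v_t,M_t)$ to a stationary sequence indexed by $\mathbb Z$. Fix a link and omit its index. Put $\xi_t=m_t\tilde v_t$ and $\rho=(1-\varepsilon)\mu$. Let $\phi_t$ be the fractional part of $\rho t+U$, where $U$ is uniform on $[0,1)$ and independent of everything else.

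Tokens arrive at the link according to $\alpha_t=\rho+\phi_t-\phi_{t+1}\in\{0,1\}$. Following Loynes [15], define the stationary token queue

$$y_t=\sup_{k\ge0}\sum_{u=t-k}^{t-1}(\alpha_u-\xi_u),\qquad Y_t=y_t+\phi_t\le1+\sup_{k\ge0}\sum_{u=t-k}^{t-1}(\rho-\xi_u).$$

Split the last sum into residue classes modulo $\tau$. The reversed chain satisfies the same minorization as $P$. Reading one class backwards, each $\xi_u$ therefore equals 1 with conditional probability at least $(1-\varepsilon/2)\mu$. The conditional mean of $e^{\varepsilon(\rho-\xi_u)}$ is thus at most

$$\exp\big(\varepsilon(1-\varepsilon)\mu-\varepsilon(1-\varepsilon/2)^2\mu\big)\le1.$$

By the maximal inequality for supermartingales, the supremum within one class exceeds $x$ with probability at most $e^{-\varepsilon x}$. Jensen's inequality over the classes gives $\mathbb Ee^{\varepsilon(Y_t-1)/(2\tau)}\le2$. A union bound then yields

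$$\mathbb E\max_{0\le u\le k}Y_u^2\le K(\tau/\varepsilon)^2\log^2(2k). \tag{7}$$

Schedule $v_t=\tilde v_t\mathbb 1\{y_t+\alpha_t\ge1\}$. Since $y_{t+1}=(y_t+\alpha_t-\xi_t)^+$, we have $m_tv_t=\rho+Y_t-Y_{t+1}$. Given $s_0=s$, a controller can run this schedule on all links by sampling the negative times privately from their conditional law.

*Step 2: bounding $\gamma_k$.* Let $Y_t$ now denote the vector over all links, and put $\tilde A_t=\sum_{u<t}(a_u-\bar a)$. By (5), for $u\le t$,

$$\Delta_t-\Delta_u\le\tilde A_t-\tilde A_u-\delta(t-u)\mathbf 1+R(Y_u-Y_t).$$

Denote the right-hand side for $u=0$ by $\hat\Delta_t$. The plan of Lemma 5, started in $q$, satisfies

$$\|q_t\|^2\le\|q+\hat\Delta_t\|^2+\|Z_t+2D\mathbf 1\|^2.$$

Take expectations given $s_0=s$ and average over $t=1,\dots,k$. This gives

$$\gamma_k(q,s)\le-\delta(k+1)|q|+q^\top g_k(s)+e_k(s), \tag{8}$$

where

$$g_k(s)=\frac2k\sum_{t=1}^kR\,\mathbb E[Y_0-Y_t\mid s_0=s],\qquad e_k(s)=\frac1k\sum_{t=1}^k\mathbb E\big[\|\hat\Delta_t\|^2+\|Z_t+2D\mathbf 1\|^2\ \big|\ s_0=s\big].$$

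By stationarity, $g_k$ has mean zero under $\pi$. Write $\|g\|_\pi^2=\sum_s\pi(s)\|g(s)\|^2$. From (7) and Doob's inequality for $\tilde A$,

$$\|g_k\|_\pi\le K\sqrt n\,\kappa,\qquad\sum_s\pi(s)e_k(s)\le K\big(k\sigma^2+n\delta^2k^2+n\kappa^2\log^2(2k)\big). \tag{9}$$

*Step 3: the correlation between queues and topology.* Consider any plan started from $q_0=0$ and $s_0\sim\pi$. Expand $q_t$ into its increments. The arrivals contribute nothing, because they are independent of the chain. Hence

$$\mathbb E[q_t^\top g_k(s_t)]=\sum_{u<t}\mathbb E\big[(RM_uv_u)^\top(P^{t-u}g_k)(s_u)\big].$$

The minorization writes $P^\tau$ as a mixture of a fresh draw from $\pi$ and, with weight $\varepsilon/2$, a kernel that preserves $\pi$. Therefore $\|P^jg_k\|_\pi\le2^{-\lfloor j/\tau\rfloor}\|g_k\|_\pi$. Since $\|RM_uv_u\|\le D\sqrt n$, we obtain

$$\mathbb E[q_t^\top g_k(s_t)]\le2\tau D\sqrt n\,\|g_k\|_\pi\le Kn\kappa^2. \tag{10}$$

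*Step 4: the drift.* Insert (8) into Lemma 4 at the closed-loop state $(q_t,s_t)$, and keep only the first of the negative terms. Estimate (10) applies to the plan that follows $\mathsf{TP}_H$ up to time $t$ and an optimal $h$-slot plan afterwards. With (9), this gives

$$\mathbb E\,\Gamma_H(q_t,s_t)\le-\delta H\,\mathbb E|q_t|+K\big(H\sigma^2+n\delta^2H^2+n\kappa^2\log^3(2H)\big).$$

As $\delta H\le1$, the theorem follows from (6). ∎

## V. Proof of Theorem 2

### A. Preliminaries

In the tandem, $a_t$ denotes the scalar arrival at queue 1. We set $\lambda'=(\lambda+p)/2$ and $\beta=\lambda'-\lambda$. With the conventions $q^{n+1}=0$ and $m^0=v^0=0$, define

$$d^i=q^i-q^{i+1},\qquad\tilde d^i=d^i+m^{i-1}v^{i-1},\qquad r(q)=\sum_{i=1}^n(d^i-1)^+.$$

We call $r$ the *roughness*, and we say that link $i$ *transmits* if $m^iv^i=1$. Carrying out the transmissions of a slot in the order $1,\dots,n$, and the arrival last, gives

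$$\|q_1\|^2-\|q\|^2=2\sum_im^iv^i(1-\tilde d^i)-m^nv^n+a\big(2(q^1-m^1v^1)+1\big). \tag{11}$$

The *threshold policy* activates exactly the links with $d^i\ge2$. Under it, (11) implies

$$\mathbb E\|q_1\|^2-\|q\|^2\le2\lambda q^1+1-2p\,r(q). \tag{12}$$

**Counters.** Let $x_t^0=\sum_{u<t}a_u$ and $x_t^i=x_t^0-(q_t^1+\dots+q_t^i)$. For $i\ge1$, the dynamics and the positiveness constraint become

$$x_{t+1}^i=x_t^i+m_t^iv_t^i,\qquad x_t^i+v_t^i\le x_t^{i-1}. \tag{13}$$

**Comparison.** Suppose that policy A activates every link with $d^i\ge\ell$, and policy B activates only such links. Start both empty and drive them with the same noise. Then

$$|q_t^{\rm A}|\le|q_t^{\rm B}|\quad\text{for all }t. \tag{14}$$

Indeed, if $x^{\rm A}\ge x^{\rm B}$ with equality in coordinate $i$, then $d^i$ is at least as large under A. So A activates link $i$ whenever B does, and the order persists. Now use $|q|=x^0-x^n$.

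**Stationary laws.** Suppose that the control is a fixed function of $q$ and that $Q<\infty$. The time-averaged laws of $q_t$ are tight, and any limit point is a stationary law with $\mathbb E|q|\le Q$. Under this law, every function whose increments are $O(1+|q|)$ has mean drift zero, by truncation and dominated convergence. This covers $\|q\|^2$. It also covers $f$, since $V_k(q)=k\|q\|^2+O(1+|q|)$ for fixed $n,k$. Applied to $q^1+\dots+q^i$, it gives

$$\mathbb P[v^i=1]=\lambda/p. \tag{15}$$

**Lemma 6.** *For all $q$ and $k\ge1$,*

*(i) $\gamma_k(q)\le Kn-\nu\min\{1,k/n\}\,|q|$,*

*(ii) $V_k(q)\le K\big(|q|\,\|q\|^2+k|q|+kn\big)$,*

*(iii) $\gamma_k(q)\le K\sqrt{k(|q|+k)}-2(p-\lambda)\,r(q)$.*

*Proof.* The controller simulates a stationary first-in-first-out tandem that serves every nonempty queue. This *virtual* tandem uses the real $M_t$ for $t\ge0$, and its past is sampled privately. Its packets carry i.i.d. labels, which determine a schedule.

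*(i) and (ii).* Let $q\ne0$. The virtual input consists of the real arrivals, labelled $0$, and of fictitious packets. These are added independently in slots without a real arrival, so that the total rate is $\lambda'$. A fictitious packet has label $j$ with probability $q^j/|q|$. Schedule link $i$ when the first packet in virtual queue $i$ has label at most $i$. Thus a packet with label $j$ picks up a real packet at queue $j$.

Let $w_t^i$ count the packets with label at most $i$ in virtual queue $i$. Let $b_t^i$ count those with label $i$ that enter it in slots $0,\dots,t-1$. Then

$$\Delta_t=w_t-w_0-b_t,\qquad Z_t\le w_t.$$

The process $w$ is stationary. By Burke's theorem, $\mathbb E(w_t^i)^2\le K$, and $b_t^i$ is binomial with parameters $t$ and $\beta q^i/|q|$.

Put $\theta_t=\min\{1,\beta t/|q|\}$ and $\zeta_t=\theta_t|q|/(\beta t)\le1$. Lemma 5 gives a plan with

$$q_t^i\le\max\{q^i+w_t^i-w_0^i-\zeta_tb_t^i,\ w_t^i+4\}.$$

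The first entry has mean $(1-\theta_t)q^i$ and variance at most $K+2\theta_tq^i$. Hence

$$\mathbb E\|q_t\|^2\le(1-\theta_t)^2\|q\|^2+2\theta_t|q|+Kn. \tag{16}$$

For $q=0$, the construction without fictitious packets gives the bound $Kn$.

Claim (ii) follows from $\sum_{t\ge1}(1-\theta_t)^2\le|q|/\beta$. For (i), use $2|q|\le\|q\|^2/2+2n$ to bound (16) by $(1-\theta_t/2)\|q\|^2+Kn$. The average of $\theta_1,\dots,\theta_k$ is at least $\theta_k/2$. Finally, $\|q\|^2\ge\max\{|q|,|q|^2/n\}$ gives $\theta_k\|q\|^2\ge\min\{1,\beta k/n\}|q|$.

*(iii).* Now use no fictitious packets, and draw the labels uniformly from $\{1,\dots,L\}$, where $L\le n$. Schedule link $i$ when the first packet in virtual queue $i$ has label greater than $i$. Thus the arrivals are spread over the first $L$ queues, and the other queues never change.

Let $w_t^i$ now count labels greater than $i$, and define $b_t^i$ as before. For $i\le L$, the variable $b_t^i$ is binomial with parameters $t$ and $\lambda/L$. Moreover $\Delta_t=w_t-w_0+b_t$ and $Z_t\le w_t+b_t$. Lemma 5 gives

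$$\mathbb E\|q_t\|^2\le\|q\|^2+2t|q|/L+K(L+t^2/L).$$

Choose $L=\lceil\sqrt{k(|q|+k)}\,\rceil$, or use (i) if this exceeds $n$. In both cases,

$$\gamma_k(q)\le K\sqrt{k(|q|+k)}. \tag{17}$$

To gain the roughness term, let $j\le n+1$ be the first index with $q^j\le\sqrt{|q|}$. Then $j-1\le\sqrt{|q|}$, so

$$q^1=q^j+\sum_{i<j}d^i\le r(q)+2\sqrt{|q|}.$$

Use the threshold policy in the first slot and an optimal plan afterwards. This gives $\gamma_k(q)\le\mathbb E\|q_1\|^2-\|q\|^2+\frac{k-1}k\mathbb E\gamma_{k-1}(q_1)$, where the last term is absent for $k=1$. Claim (iii) follows from (12), (17) and $|q_1|\le|q|+1$. ∎

For very long horizons, Lemma 4 loses a logarithm. The next lemma avoids this by inserting the additional slot in the middle of a plan. It uses the lattice structure of (13), which is familiar from service-rate control [16].

**Lemma 7.** *There is a constant $K_1$ such that, for $H\ge2$ and $|q|\le H$,*

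$$V_H(q)-V_{H-1}(q)\le K_1\big(n+|q|+|q|\,\|q\|^2/H\big).$$

*Proof.* Let $h=H-1$, and couple $a_t$ with Bernoulli arrivals $a'_t\ge a_t$ of rate $\lambda'$. Let $x$ and $x'$ be the counters of optimal $h$-slot plans from $q$ for these two arrival processes, driven by the same $M_t$. Denote their expected costs by $V_h$ and $V_h'$. Let $t_l$ be the $l$-th slot with $a'_t>a_t$.

*Plans for one extra packet.* For $l=1,\dots,L$, where $L=\lceil\beta h/2\rceil$, define coordinatewise

$$x^{(l)}=\Phi(x,x'):=\max\{x,\min\{x+1,\ x'-l+1\}\}=x+\mathbb 1\{x'-x\ge l\}.$$

The map $\Phi$ is nondecreasing, and $\Phi(x+1,x'+1)=\Phi(x,x')+1$. Hence $v^{(l)}=\Phi(x+v,x'+v')-\Phi(x,x')$ is binary, and $x^{(l)}$ satisfies (13) with this control. So $x^{(l)}$ is a plan from $q$ for the arrivals $a$ and one extra packet in slot $t_l$.

Its queue $q_t^{(l),i}$ differs from $q_t^i$ by at most one. It exceeds $q_t^i$ for at most $(q_t'^{\,i}-q_t^i)^+$ values of $l$. For nonnegative integers we have $(y'-y)^+(2y+1)\le y'^2$, and therefore

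$$\sum_{l=1}^L\|q_t^{(l)}\|^2\le L\|q_t\|^2+\|q_t'\|^2. \tag{18}$$

*Trading the extra packet for an extra slot.* For each $l$, build an $H$-slot plan for the real tandem as follows. Simulate $x^{(l)}$ with the real noise, and copy its activations at nonempty queues. If $t_l<h$, pause the simulation after slot $t_l$ and idle for one slot. Otherwise, idle in the last slot. The pause is decided before the skipped slot begins, so the simulation keeps its law.

By induction, the real queues never exceed the simulated ones. In particular, the extra packet of the simulation covers a possible arrival during the pause.

If $t_l<h$, the idle slot costs at most $\|q^{(l)}_{t_l+1}\|^2\le2\|q_{t_l+1}\|^2+2n$. Otherwise it costs at most $4H^2$, and Chernoff's bound gives $\mathbb P[t_l\ge h]\le e^{-\beta h/8}$. Sum over $l$, using (18) and the fact that the $t_l$ are distinct:

$$L\,V_H\le L\,V_h+V_h'+2V_h+KnL.$$

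Divide by $L\ge\beta H/4$, and apply Lemma 6(ii) at the rates $\lambda$ and $\lambda'$. ∎

The last lemma shows that no stationary policy can carry a flow above $\lambda_c$ with a smooth profile.

**Lemma 8.** *Let $\lambda>\lambda_c$. If the control is a fixed function of $q$, then every stationary law with $\mathbb E|q|<\infty$ satisfies $\mathbb E\,r(q)\ge\nu n-K$.*

*Proof.* Call link $i$ *irregular* in a slot if it is active and either $d^i\ne1$ or link $i-1$ is active. Let $I$ be the expected number of irregular links per slot.

*Irregular links force roughness.* Put $\Sigma=\sum_i\mathbb E(\tilde d^i-1)^+$. The event $m^i=0$ is independent of $\tilde d^i$, and on it the next value of $d^i$ is at least $\tilde d^i$. By stationarity, $(1-p)\Sigma\le\mathbb Er$.

The left-hand side of (11) has mean zero, and the arrival term is nonnegative. Therefore

$$p(1-p)\sum_i\mathbb P[v^i=1,\ d^i\le0]\le\mathbb E\sum_im^iv^i(1-\tilde d^i)^+\le\Sigma+\tfrac12.$$

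Every other irregular link has $d^i+v^{i-1}\ge2$, and hence $\tilde d^i\ge2$ with conditional probability at least $p$. Altogether,

$$I\le K(\mathbb Er+1). \tag{19}$$

*Regular links are slow.* Fix an integer $T$ and a link $i$ with $2T+2\le i\le n-2T-1$. Suppose that no link $j$ with $|j-i|\le2T$ is irregular in slots $1,\dots,T$.

Consider two consecutive transmissions of a link $j$ with $|j-i|<2T$. At both, $d^j=1$ and both neighboring links are idle. The first transmission lowers $d^j$ by two, and each transmission of a neighbor raises it by one. So exactly two transmissions of neighbors lie strictly in between.

If $|j-i|\le T$, each neighbor makes one of them. Suppose instead that $j+1$ makes both. Between these two, $j$ does not transmit, so $j+2$ transmits twice, and so on. The nested intervals shrink by at least two slots in each step, which cannot continue for $T/2$ steps. The case of $j-1$ is symmetric.

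Now suppose that link $i$ transmits at least $N$ times. Let $t(a,a)$ be the slot of its $a$-th transmission. By the interlacing just shown, we can fill in an array $t(a,b)$, $1\le a,b\le N$, one diagonal at a time. It increases strictly in both indices, and link $i+a-b$ transmits in slot $t(a,b)$.

Run the corner growth process in which an addable cell $(a,b)$ is added when $m_t^{i+a-b}=1$. Addable cells lie on distinct diagonals, so this is the process of Section II-B. By induction, $G(a,b)\le t(a,b)$. In particular, $G(N,N)\le T$.

*Counting.* Put $\lambda_1=(\lambda+\lambda_c)/2$ and $N=\lceil\lambda_1T\rceil$. By (2), we can fix $T=T(\lambda,p)$ such that $\mathbb P[G(N,N)\le T]\le(\lambda-\lambda_1)/2$. Let $\eta_i$ be the probability that the above box of links and slots contains an irregular link. By (15), link $i$ transmits $\lambda T$ times on average. Hence

$$\lambda T\le\lambda_1T+T\big((\lambda-\lambda_1)/2+\eta_i\big),$$

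so $\eta_i\ge(\lambda-\lambda_1)/2$. A union bound gives $\sum_i\eta_i\le T(4T+1)I$. Thus $I\ge\nu n-K$, and (19) completes the proof. ∎

### B. Main Proof

**Part (a).** Put $S=|q|+H$. At most one packet arrives per slot, so each term $\gamma_k(q')$ in Lemma 4 has $|q'|+k\le S$. By Lemma 6, it is at most

$$K\min\{n,\sqrt{kS}\}\le Kn^{1/2}(kS)^{1/4}.$$

Using Lemma 6(i) for the leading term and summing the others, we get

$$\Gamma_H(q)\le Kn-\nu\min\{1,H/n\}|q|+Kn^{1/2}(HS)^{1/4}. \tag{20}$$

We claim that, with new constants,

$$\Gamma_H(q)\le Kn-\nu\min\{1,H/n\}|q|. \tag{21}$$

Let $\eta=\min\{1,1/(4K_1)\}$. There are three cases.

- If $H\le n$, the last term of (20) is at most $Kn^{3/4}(H|q|/n)^{1/4}+Kn$. Young's inequality gives (21).
- If $H>n$ and $|q|\ge\eta H$, that term is at most $K\sqrt{n|q|}$. Young's inequality applies again.
- If $H>n$ and $|q|<\eta H$, Lemma 7 gives $\Gamma_H\le K_1(n+|q|)-\frac34\|q\|^2\le Kn-|q|$.

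The upper bound follows from (21) and (6). The lower bound follows from (15), since an active link needs a nonempty queue.

**Part (b).** Lemmas 4 and 6(iii) give

$$\Gamma_H(q)\le K\sqrt{H(|q|+H)}-2(p-\lambda)\,r(q).$$

By part (a), there is a stationary law with $\mathbb E|q|\le Q<\infty$. Under it, $\mathbb E\Gamma_H=0$. Lemma 8 and Jensen's inequality yield $\nu n-K\le K\sqrt{H(Q+H)}$. Since the root is at least one,

$$H(Q+H)\ge\nu_1n^2$$

for some $\nu_1=\nu_1(\lambda,p)>0$. If $H^2\le\nu_1n^2/2$, then $Q\ge\nu_1n^2/(2H)$. Otherwise $n^2/H\le Kn$. In both cases, the bound $Q\ge\lambda n/p$ completes the proof.

**Part (c).** We first show that $\mathsf{TP}_H$ activates every link with $d^i\ge1$. Suppose that an optimal plan leaves such a link idle in slot 0. Activate it in addition. If it succeeds, keep it idle until the original plan has caught up. This replaces $x_t^i$ by $\max\{x_t^i,x_0^i+m_0^i\}$ for $t\ge1$ and preserves (13).

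While the two plans differ, the original has $d_t^i\ge d_0^i\ge1$. The stage cost thus changes by at most $2(1-d_t^i)\le0$. Hence a maximal minimizer contains link $i$.

By (14), it now suffices to bound the backlog of the policy that activates link $i$ exactly when $q^i\ge1$ and $q^{i+1}=0$. Let packet $k$ arrive in slot $T(k,0)$ and cross link $i$ in slot $T(k,i)$. Then

$$T(k,i)=\max\{T(k,i-1),\ T(k-1,i+1)\}+\omega(k,i),$$

with $T(0,\cdot)=-\infty$ and $T(k,n+1)=T(k,n)$. The $\omega(k,i)$ are i.i.d. geometric and independent of the arrivals. Adding an independent weight $\omega(k,n+1)$ to $T(k,n+1)$ only increases all times.

In the coordinates $(k,k+i)$, the recursion is a maximum over up/right paths. So the sojourn time of packet $k$ is at most $\max_{0\le l<k}(G_l-S_l)$. Here $G_l$ is stochastically at most $G(l+n,l+n)$, and $S_l$ is a sum of $l$ interarrival times. For $1/\lambda_c<\alpha<1/\lambda$, the mean sojourn time is therefore at most

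$$\alpha n+\sum_{N\ge1}\mathbb E\big(G(N,N)-\alpha N\big)^++\sum_{l\ge1}\mathbb E(\alpha l-S_l)^+.$$

The first series converges by (2), the Cauchy–Schwarz inequality and $\mathbb EG(N,N)^2\le KN^4$. The second converges by Chernoff's bound. As at most one packet arrives per slot, $Q\le\alpha n+K$. ∎

## VI. Proof of Theorem 3

We show that, whatever its horizon, $\mathsf{RP}_H$ obeys two local rules of back-pressure type.

Let $X_t^i=\sum_{r<t}u_r^i$. The constraints (4) read

$$X_{t+1}^1\le q^1+\lambda t,\qquad X_{t+1}^i\le q^i+X_t^{i-1}\quad(i\ge2).$$

In $J_2$, the coefficient of $X_t^i$ is $-2pd^i$ for $i\ge2$ and $-2p(d^1+\lambda t)$ for $i=1$. With the predicted mean $\bar q_t=q+t\bar a+pRX_t$, the $t$-th term of $J$ equals, up to a constant,

$$\|\bar q_t\|^2+p(1-p)\Big(2\sum_{i<n}X_t^i+X_t^n\Big).$$

*Rule 1: every link with $d^i\ge2$ is activated.* Suppose that $u_0^i=0$. Replace $X_t^i$ by $\max\{X_t^i,1\}$ for $t\ge1$, which is feasible. At each changed time, the original sequence has $X_t^i=0$, and hence $\bar q_t^i-\bar q_t^{i+1}\ge d^i$. The corresponding term of either objective falls by at least $2p(d^i-1)>0$. This contradicts optimality.

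*Rule 2: no link $i$ with $2\le i\le n-1$ and $d^i<0$ is activated.* Suppose that $u_0^i=1$. Then $q^i\ge1$, and so $q^{i+1}\ge2$. Replace $X_t^i$ by $\min\{X_t^i,t-1\}$ for $t\ge1$. This is feasible, because $X_{t+1}^{i+1}\le t+1\le q^{i+1}+t-1$.

At each changed time, the original sequence has $X_t^i=t$, and hence $\bar q_t^i-\bar q_t^{i+1}\le d^i\le-1$. The term of $J_2$ changes by $2pd^i<0$. The term of $J$ changes by at most

$$-2p+2p^2-2p(1-p)=-4p(1-p)<0.$$

This again contradicts optimality.

*Upper bound.* By Rule 1 and (14), it suffices to consider the threshold policy. Every queue satisfies $q^i\le r(q)+n$. So (12) bounds the drift of $\|q\|^2$ by $2\lambda n+1-2(p-\lambda)r(q)$, and the long-run average of $\mathbb Er$ is at most $Kn$. Since $|q|\le n(r(q)+n)$, we get $Q\le Kn^2$.

*Lower bound.* Take a stationary law as in Section V-A, and fix $2\le i\le n-1$. Only a transmission of link $i$ lowers $d^i$, and it does so by two. Starting empty, Rule 2 therefore keeps $d^i\ge-2$.

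Put $\eta=1-\lambda/p$ and $\chi=p(1-p)^2\le4/27$. By Rule 2 and (15), $\mathbb P[d^i<0]\le\eta$. Suppose that link $i$ is active while $d^i\le1$. With probability $\chi$ we have $m^i=1$ and $m^{i\pm1}=0$, which makes the next value of $d^i$ negative. By stationarity, $\mathbb P[v^i=1,\ d^i\le1]\le\eta/\chi$, and so $\mathbb P[d^i\le1]\le\eta+\eta/\chi$. Since $\eta\le\chi/3$,

$$\mathbb E\,d^i\ge2\,\mathbb P[d^i\ge2]-2\,\mathbb P[d^i<0]\ge2-4\eta-2\eta/\chi>1.$$

Thus $\mathbb Eq^i\ge n-i$ for $i\ge2$. Summing over $i$ gives the claim. ∎

## VII. Exemplary Applications

### A. A Static Relay Line

Take the tandem with $p=1/3$ and $\lambda=0.32$, a load of 96%. Theorems 2(b) and 3 both apply. For large $n$, the backlogs are as follows.

| Horizon | Relaxed prediction | True prediction |
|---|---|---|
| $H=1$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $H=\lceil\sqrt n\,\rceil$ | $\Theta(n^2)$ | $\Theta(n^{3/2})$ |
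| $H\ge n$ | $\Theta(n^2)$ | $\Theta(n)$ |

Under true prediction, a horizon at least proportional to the route length is necessary and sufficient for linear backlog.

### B. A Relay Line with Dynamic Topology

Now forbid adjacent links to be active together. Let each link be on (certain success) or off (certain failure), according to an independent copy of a fixed two-state chain with positive transition probabilities. Let $\varphi$ be the stationary probability of being on, and let queue 1 have Bernoulli arrivals of rate $\lambda<\varphi/2$.

Choose $\varepsilon,\eta>0$ with $\lambda+\eta=(1-\varepsilon)\varphi/2$, and put $\delta=\eta/n$. Let $\tilde v$ pick the odd or the even links by a fair coin, thinned so that $(1-\varepsilon)\mu^i=\lambda+i\delta$. Then (5) holds with equality. Moreover $D=2$, $\sigma^2\le1$ and $\tau=O(\log 2n)$. Theorem 1 gives

$$Q=O\Big(n+\frac{n^2\log^5(2n)}H\Big)\qquad\text{for }1\le H\le n.$$

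So true prediction with $H=n$ has nearly linear backlog on this line too, despite fading and interference.

## VIII. Conclusion

In the Bernoulli tandem above the critical load, true prediction divides the quadratic backlog by the horizon, until the linear order is reached. Near capacity, relaxed prediction keeps the quadratic order at every horizon. The choice between the two kinds of prediction in [5] can therefore change the backlog by a factor proportional to the network size.

These results concern the exact controllers, and solving (3) directly takes time exponential in $n$. For general networks we have proved only an upper bound, and we do not know whether its logarithms are needed. The exact order at $\lambda=\lambda_c$ and the behavior of relaxed prediction at lower loads are also not determined here.
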